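# On Minimax Inference for a Treatment Coefficient in High-dimensional Rotationally Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression vector is rotationally sparse if it lies in the span of a few leading eigenvectors of the covariate covariance matrix. We study the coefficient of a treatment after linear adjustment for $p$ covariates with unknown covariance, when either the outcome or the treatment regression is rotationally sparse with at most $d$ spikes. We assume fourth-moment bounds, a nondegenerate treatment residual, and a known level, scaled to one, that separates the spiked from the tail eigenvalues. Let $s$ bound the sum of the squared tail eigenvalues. For fixed $d$ and spikes in a fixed interval $[1,M]$, $M\ge4$, we prove that the minimax error has order
$$\min\{1,\ n^{-1/2}(1+s/n)^d\}$$
for every $p\ge d+s$. Thus root-$n$ estimation is possible exactly when $s=O(n)$, and consistent estimation exactly when $s=o(n^{1+1/(2d)})$. For growing $d$, bounded spikes and $d\log n+s\log^2n=o(n)$, we construct asymptotically exact confidence intervals in $O(np)$ time, under sixth moments and a lower bound on the conditional outcome variance. If $d\ge\log n$ and $s\gg n\log^2n$, no polynomial rate is attainable.

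## 1 Introduction

High-dimensional regression is often a first step toward inference on one coefficient. Under coordinate sparsity this second step is well understood. The debiased Lasso gives root-$n$ intervals when the sparsity is $o(\sqrt n/\log p)$ (Zhang and Zhang, 2014; van de Geer et al., 2014), and a restriction of this order is in general needed when the covariance is unknown (Cai and Guo, 2017).

Liang and Tan (2024) proposed rotational sparsity as a counterpart of coordinate sparsity and studied when ridge regression predicts at rate $d/n$. They cite debiased estimation and treatment effects as reasons to study in-sample error, but they do not treat inference. We determine what inference is possible in this setting.

Let $(y_i,t_i,x_i)$, $i=1,\dots,n$, be i.i.d. copies of $(y,t,x)\in\mathbb R\times\mathbb R\times\mathbb R^p$, and write
$$y=\alpha t+x^{\mathrm T}\theta+\epsilon,\qquad t=x^{\mathrm T}\gamma+v, \tag{1}$$
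where $E(\epsilon t)=0$ and $E(\epsilon x)=E(vx)=0$. These are linear projections, so $t$ may be binary with a nonlinear propensity score. The target is $\alpha$, and $\Sigma=E(xx^{\mathrm T})$ is unknown. Rotational sparsity means that $\theta$ or $\gamma$ lies in the span of at most $d$ leading eigenvectors of $\Sigma$. We measure the remaining eigenvalues by their sum of squares relative to the scale of the spikes, and call a bound $s$ on this sum the *tail mass*.

**Our work.** Table 1 summarizes the results.

*Table 1. Error in estimating $\alpha$ under Assumptions 1–2, with bounded spikes, one of $\theta,\gamma$ rotationally sparse, and $p\ge d+s$.*

| Number of spikes | Tail mass | Best possible error |
|---|---|---|
| $d$ fixed | $s\lesssim n$ | $\asymp n^{-1/2}$ |
| $d$ fixed | $n\ll s\ll n^{1+1/(2d)}$ | $\asymp n^{-1/2}(s/n)^d$ |
| $d$ fixed | $s\gtrsim n^{1+1/(2d)}$ | $\asymp1$ |
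| $d\ll n/\log n$ | $s\ll n/\log^2n$ | $O_P(n^{-1/2})$ |
| $d\ge\log n$ | $s\gg n\log^2n$ | $\ge n^{-o(1)}$ |

First, rotational sparsity has no $\sqrt n$ barrier. Both $d$ and $s$ may be within logarithmic factors of $n$. Our intervals are valid whichever of the two regressions is sparse, and they need no independence among the covariates.

Second, for fixed $d$ we find the minimax rate at every tail mass, and the sparsity level enters as an exponent. The confounding bias is the total mass of a signed measure with $d$ atoms on the spectrum of $\Sigma$. It can be recovered from $2d$ moments of that measure. When $s\gg n$, each further moment costs a factor $\sqrt{s/n}$.

Third, we prove that this cost is unavoidable, even for Gaussian data with both regressions sparse. The two hypotheses we compare can both be far from pure noise, which rules out the usual comparison with a null model. We instead bound a Fisher information by integrating by parts $2d-1$ times along a chain of latent factors.

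**Related works.** The closest methodological work is Kong and Valiant (2018). They estimate explained variance from unbiased estimates of $\theta^{\mathrm T}\Sigma^k\theta$ and polynomial approximation, and give sample complexity bounds for well-conditioned $\Sigma$. We use a sample-split version of their moment estimates. Verzelen and Gassiat (2018) show that an unknown covariance can prevent consistent estimation of explained variance. Neither work treats rotational sparsity.

Annihilating a discrete measure by a polynomial goes back to Prony. Related ideas underlie partial least squares (Helland, 1990) and moment methods for mixtures (Wu and Yang, 2020). Our interval combines double cross-fitting (Newey and Robins, 2018) with averaged stochastic gradient descent, whose covariance we bound by a standard recursion (see Zou et al., 2023). Removing bias by higher-order statistics is the theme of Robins et al. (2008).

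## 2 Assumptions and notation

Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$, and let $1\le d<p$.

**Assumption 1 (Spiked and tail eigenvalues).** For some $1\le d_0\le d$,
$$\lambda_{d_0}\ge1\ge\lambda_{d_0+1},\qquad \sum_{j>d_0}\lambda_j^2\le s .$$

This amounts to knowing a level between the two groups of eigenvalues and rescaling $x$ to make it one. No gap is required, and $d_0$ is unknown.

**Assumption 2 (Moments).** For a constant $K\ge2$ and all $\phi\in\mathbb R^p$,
$$\|x^{\mathrm T}\phi\|_{L^4}\le K\|x^{\mathrm T}\phi\|_{L^2},\qquad \|t\|_{L^4},\ \|y\|_{L^4}\le K,\qquad Ev^2\ge K^{-2}.$$

Write $\|\phi\|_\Sigma^2=\phi^{\mathrm T}\Sigma\phi$. Let $\delta_\theta$ and $\delta_\gamma$ be the $\Sigma$-norms of the projections of $\theta$ and $\gamma$ on the last $p-d_0$ eigenvectors.

For fixed $K\ge2$ and $M\ge4$, let $\mathcal P(d,s)$ be the set of distributions satisfying Assumptions 1–2, $\lambda_1\le M$ and $\delta_\theta\delta_\gamma=0$. Let $\mathcal G(d,s)$ consist of its centered Gaussian members with $\delta_\theta=\delta_\gamma=0$ and equal tail eigenvalues. The minimax risk is
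$$\mathcal R_n(d,s)=\inf_{\hat\alpha}\ \sup_{P\in\mathcal P(d,s)}E_P|\hat\alpha-\alpha| .$$

**Notation.** Put $u=y-\alpha t$. Since $\alpha=E(vy)/Ev^2$, Assumption 2 gives $|\alpha|\le K^2$, $\|\gamma\|_\Sigma\le K$ and $\|\theta\|_\Sigma\le\|u\|_{L^4}\le2K^3$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $[Y]_0=Y-EY$. Positive constants $c,C$ depend at most on $K$ and may change between lines. In asymptotic statements everything except $K$ and $M$ may vary with $n$.

## 3 Main results

### 3.1 Regime I: Small or moderate tail mass

Discard at most five observations so that $6$ divides $n$. Split the data into three folds of size $N=n/3$, and set $\eta=2\log n/N$. For a response $w$ and one fold, define
$$g_0=0,\qquad g_i=g_{i-1}+\eta x_i(w_i-x_i^{\mathrm T}g_{i-1}),\qquad \hat g(w)=\frac2N\sum_{i=N/2+1}^Ng_i. \tag{2}$$
Compute $\hat g_1$ and $\hat g_2$ on folds 1 and 2, and form
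$$\frac{\sum_{i\in\text{fold }3}\{t_i-x_i^{\mathrm T}\hat g_1(t)\}\{y_i-x_i^{\mathrm T}\hat g_2(y)\}}{\sum_{i\in\text{fold }3}\{t_i-x_i^{\mathrm T}\hat g_1(t)\}\{t_i-x_i^{\mathrm T}\hat g_2(t)\}} . \tag{3}$$
Let $\tilde\alpha$ be the average of (3) over the three cyclic orders of the folds. It costs $O(np)$ operations and uses neither $d$ nor $s$. Define
$$\pi_n=\frac1n\Big(\log n\sum_{j\le d_0}\lambda_j+s\log^2n\Big).$$

**Theorem 1 (Root-$n$ estimation and normality).** Suppose Assumptions 1–2 hold.

(i) There is $c>0$ such that, if $\pi_n\le c$, then $\tilde\alpha-\alpha=O_P(n^{-1/2}+\delta_\theta\delta_\gamma)$.

(ii) Suppose also that Assumption 2 holds with $L^6$ in place of $L^4$, that $\mathrm{Var}(y\mid t,x)\ge K^{-2}$, and that $\pi_n\to0$ and $\sqrt n\,\delta_\theta\delta_\gamma\to0$. Then, for some deterministic $V_n\in[c,C]$,
$$\sqrt{n/V_n}\,(\tilde\alpha-\alpha)\Rightarrow N(0,1).$$

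(iii) If in addition $\delta_\theta+\delta_\gamma\to0$, then $V_n=E(v^2\epsilon^2)/(Ev^2)^2+o(1)$.

Part (ii) allows one of the two regressions to lie entirely in the tail. The variance in (iii) is the one obtained when the projections of $t$ and $y$ on $x$ are known. The grouping device of Ibragimov and Müller (2010) avoids estimating $V_n$.

**Corollary 1 (Doubly robust intervals).** Fix $\ell\ge2$ and compute $\tilde\alpha$ on $\ell$ disjoint subsamples of size $\lfloor n/\ell\rfloor$. Under the conditions of Theorem 1(ii), the Student interval with $\ell-1$ degrees of freedom formed from these values has asymptotically exact coverage and length $O_P(n^{-1/2})$.

### 3.2 Regime II: Large tail mass

The next estimator is valid for all $s$. Let $n\ge2d+1$ and take disjoint batches $0,1,\dots,2d$ of size $m=\lfloor n/(2d+1)\rfloor$. Write $\hat E_k$ for the average over batch $k$. For $w\in\{t,y\}$ and $1\le k\le2d$, set
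$$\hat\mu_0^w=\hat E_0(tw),\qquad \hat\mu_k^w=\hat E_0(tx^{\mathrm T})\,\hat E_k(xx^{\mathrm T})\cdots\hat E_2(xx^{\mathrm T})\,\hat E_1(xw),$$
where the matrix product is empty for $k=1$. Define the Hankel matrix
$$\hat H(a)=(\hat\mu^y_{i+j}-a\hat\mu^t_{i+j})_{0\le i,j\le d}.$$
Identify a polynomial of degree at most $d$ with its coefficient vector, and let
$$\mathcal Q=\Big\{\lambda\mapsto\prod_{j=1}^d(1-\eta_j\lambda):\ \eta_1,\dots,\eta_d\in[0,1]\Big\}.$$
Our estimator is a measurable solution of the $(d+1)$-dimensional problem
$$(\hat\alpha,\hat q)\in\mathop{\mathrm{argmin}}_{|a|\le K^2,\ q\in\mathcal Q}\|\hat H(a)q\| . \tag{4}$$

**Theorem 2 (Upper bound).** Under Assumptions 1–2 and $n\ge2d+1$,
$$\{E(\hat\alpha-\alpha)^2\}^{1/2}\le n^{-1/2}\{Cd(\lambda_1^2+s/n)\}^d+C^d\delta_\theta\delta_\gamma .$$

**Theorem 3 (Lower bound).** There is an absolute $c\in(0,1)$ with the following property. Let $n\ge2$, $d\le n$, $0<s\le p-d$, and
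$$r_*=c^d\min\Big\{1,\ n^{-1/2}\Big(1+\frac{s}{d^2n}\Big)^d\Big\}.$$
Every estimator has error at least $r_*$ with probability at least $3/8$ under some member of $\mathcal G(d,s)$. Every interval with coverage at least $3/4$ throughout $\mathcal G(d,s)$ has length at least $r_*$ with probability at least $1/4$ under some member.

**Corollary 2 (Minimax rate).** Fix $d$. Uniformly over $n\ge2d+1$, $p$ and $0<s\le p-d$,
$$\mathcal R_n(d,s)\asymp\min\{1,\ n^{-1/2}(1+s/n)^d\},$$
with constants depending only on $(d,K,M)$. The estimator (4) attains this rate without knowing $s$.

When $(d,s,K,M)$ are known, Chebyshev's inequality gives intervals of this length, and Theorem 3 shows that the order is optimal. For growing $d$ the transition becomes abrupt.

**Corollary 3 (Growing sparsity).** If $d\log n+s\log^2n=o(n)$, then $\tilde\alpha-\alpha=O_P(n^{-1/2})$ uniformly over $\mathcal P(d,s)$. If $d\ge\log n$ and $n\log^2n\ll s\le p-d$, then $\mathcal R_n(d,s)\ge n^{-o(1)}$.

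**Remark 1.** Corollary 2 is a worst-case statement over tails of mass at most $s$. Its lower bound is proved for flat tails of every admissible dimension, and we do not prove it for each individual tail spectrum. For growing $d$, we do not determine the rate between the two ranges of Corollary 3.

## 4 Connection and comparison with existing results

### 4.1 Comparison with Liang and Tan (2024)

Take $d_0=d$ and use $\lambda_d$ as the unit. In their notation the tail mass is $s=(\lambda_{d+1}/\lambda_d)^2r_d(\Sigma^2)$. Under the conditions of their Corollaries 3 and 6, the stated optimal mean squared errors of ridge are of order at least $\max\{\sqrt{s/n},d/n\}$.

The usual sufficient condition for debiased inference is that the product of the two root mean squared errors be $o(n^{-1/2})$ (Chernozhukov et al., 2018). For two ridge fits of this order, it requires $d=o(\sqrt n)$ and $s\to0$. With bounded spikes, Theorem 1 allows both quantities to be nearly of order $n$. It also places no restriction on $\sum_{j>d}\lambda_j$. Squared tail eigenvalues likewise govern the cost of the corrected principal component regression of Zhao (2026), which concerns prediction under Gaussian design.

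### 4.2 Comparison with methods based on principal components

Factor-augmented regression adjusts for estimated factor scores and relies on their consistency (Bai and Ng, 2006, 2023). Its target adjusts for latent factors, so it need not equal $\alpha$. Koltchinskii, Löffler and Nickl (2020) obtain efficient inference on eigenvectors for Gaussian data when $\mathrm{Tr}(\Sigma)/\lambda_1=o(n)$.

For a flat tail with $p\ge n$ and fixed $d$, the boundary $s\asymp n$ reads $\lambda_d/\lambda_{d+1}\asymp\sqrt{p/n}$. This is the order at which spiked sample eigenvalues merge with the bulk (Baik, Ben Arous and Péché, 2005). Our results show that root-$n$ estimation holds down to this order. Consistency persists polynomially below it, as long as
$$\lambda_d/\lambda_{d+1}\gg n^{-1/(4d)}\sqrt{p/n}.$$

## 5 Proofs of main results (Theorems 1–3)

Each theorem rests on one auxiliary proposition, proved in Section 6.

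### 5.1 Proof of Theorem 1

**Proposition 1 (Gradient recursion).** Suppose Assumptions 1–2 hold, $\pi_n\le c$ and $\|w\|_{L^4}\le2K^3$. Put $\beta=\Sigma^{-1}E(xw)$ and $r(\lambda)=\frac2N\sum_{i=N/2+1}^N(1-\eta\lambda)^i$.

(a) We have $0\le r(\lambda_j)\le1$ for all $j$, and $r(\lambda_j)\le1/n$ for $j\le d_0$.

(b) We have $\hat g(w)=\beta-r(\Sigma)\beta+\xi$, where $E\xi=0$, $E\|\xi\|_\Sigma^2\le C\pi_n$, and $E(\phi^{\mathrm T}\Sigma\xi)^2\le C\|\phi\|_\Sigma^2/n$ for every fixed $\phi$.

(c) For each $\phi$ there are deterministic vectors with $\|\phi_i\|_\Sigma\le2\|\phi\|_\Sigma$ and $\|\bar g_i\|_\Sigma\le C$ such that
$$E\Big(\phi^{\mathrm T}\Sigma\xi-\frac1N\sum_{i=1}^N\big[(x_i^{\mathrm T}\phi_i)(w_i-x_i^{\mathrm T}\bar g_{i-1})\big]_0\Big)^2\le\frac{C\pi_n\|\phi\|_\Sigma^2}{n}.$$

Set $\gamma'=r(\Sigma)\gamma$, $\theta'=r(\Sigma)\theta$, $\bar v=v+x^{\mathrm T}\gamma'$ and $\bar\epsilon=\epsilon+x^{\mathrm T}\theta'$. The recursion is linear in the response, so $\hat g_2(y)-\alpha\hat g_2(t)=\hat g_2(u)$. Hence (3) minus $\alpha$ equals $U/\hat J$, where $\hat J$ is the denominator of (3) divided by $N$ and
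$$U=\frac1N\sum_{i\in\text{fold }3}(\bar v_i-x_i^{\mathrm T}\xi_1)(\bar\epsilon_i-x_i^{\mathrm T}\xi_2).$$
Here $\xi_1$ and $\xi_2$ are the independent fluctuations of $\hat g_1(t)$ and $\hat g_2(u)$.

Condition on folds 1 and 2 and center each product. By Assumption 2 and part (b), the centered averages containing $\xi_1$ or $\xi_2$ have second moment at most $C\pi_n/n$. Conditioning on $\xi_1$ also gives $E(\xi_1^{\mathrm T}\Sigma\xi_2)^2\le C\pi_n/n$. Therefore
$$U=\gamma'^{\mathrm T}\Sigma\theta'+\frac1N\sum_{i\in\text{fold }3}[\bar v_i\bar\epsilon_i]_0-\theta'^{\mathrm T}\Sigma\xi_1-\gamma'^{\mathrm T}\Sigma\xi_2+O_P(\sqrt{\pi_n/n}). \tag{5}$$
By (a), the first term is at most $\delta_\theta\delta_\gamma+Cn^{-2}$ in absolute value. The next three terms are $O_P(n^{-1/2})$. The same expansion with $t$ in place of $u$ gives $\hat J=J+O_P(n^{-1/2})$, where
$$J=Ev^2+\|\gamma'\|_\Sigma^2\in[K^{-2},K^2].$$
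This proves (i).

For (ii), insert (c) into (5) and average over the three orders. This yields $\tilde\alpha-\alpha=n^{-1}\sum_i\psi_i+o_P(n^{-1/2})$, with independent terms
$$J\psi_i=\big[\bar v_i\bar\epsilon_i-(x_i^{\mathrm T}a_i)(t_i-x_i^{\mathrm T}c_i)-(x_i^{\mathrm T}a_i')(u_i-x_i^{\mathrm T}c_i')\big]_0 .$$
The vectors are deterministic, with $\|a_i\|_\Sigma\le2\|\theta'\|_\Sigma$, $\|a_i'\|_\Sigma\le2\|\gamma'\|_\Sigma$ and $\|c_i\|_\Sigma,\|c_i'\|_\Sigma\le C$. The sixth moments give $E|\psi_i|^3\le C$.

Given $(t_i,x_i)$, the variable $J\psi_i$ is affine in $y_i$ with slope $v_i+x_i^{\mathrm T}(\gamma'-a_i')$. This slope has second moment at least $Ev^2$, so $\mathrm{Var}(J\psi_i)\ge K^{-4}$. Lyapunov's theorem proves (ii) with $V_n=n^{-1}\sum_i\mathrm{Var}(\psi_i)$.

Under (iii), $\|\gamma'\|_\Sigma+\|\theta'\|_\Sigma\to0$. Thus $\psi_i-v_i\epsilon_i/Ev^2\to0$ in $L^2$, uniformly in $i$. ∎

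Corollary 1 follows by continuous mapping, because the $\ell$ standardized estimates are i.i.d. and asymptotically standard normal.

### 5.2 Proof of Theorem 2

**Proposition 2 (Moment estimates).** Under Assumptions 1–2, for $w\in\{t,y\}$ and $0\le k\le2d$,
$$\mathrm{Var}(\hat\mu_k^w)\le\frac{Cd}{n}\{Cd(\lambda_1^2+s/n)\}^k .$$

Let $\mu_k^w=E\hat\mu_k^w$ and $H(a)=E\hat H(a)$. Independence of the batches and (1) give
$$\mu_k^y-\alpha\mu_k^t=\gamma^{\mathrm T}\Sigma^{k+1}\theta,\qquad \mu_k^t=\gamma^{\mathrm T}\Sigma^{k+1}\gamma+1_{\{k=0\}}Ev^2 .$$
For polynomials $f,q$ of degree at most $d$, it follows that
$$f^{\mathrm T}H(a)q=\gamma^{\mathrm T}\Sigma f(\Sigma)q(\Sigma)\theta+(\alpha-a)\big\{f(0)q(0)Ev^2+\gamma^{\mathrm T}\Sigma f(\Sigma)q(\Sigma)\gamma\big\}. \tag{6}$$

Every $q\in\mathcal Q$ satisfies $q(0)=1$, $\|q\|\le2^d$ and $0\le q\le1$ on $[0,1]$. The polynomial $q_*(\lambda)=\prod_{j\le d_0}(1-\lambda/\lambda_j)$ belongs to $\mathcal Q$ and vanishes at every spike.

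Put $\delta=\delta_\theta\delta_\gamma$ and $e=\max_{|a|\le K^2}\|\hat H(a)-H(a)\|$. Taking monomials for $f$ in (6) gives $\|H(\alpha)q_*\|\le\sqrt{d+1}\,\delta$. Since $(\alpha,q_*)$ is feasible in (4),
$$\|H(\hat\alpha)\hat q\|\le2^{d+1}e+\sqrt{d+1}\,\delta .$$

Now apply (6) with $f=q_*$, $q=\hat q$ and $a=\hat\alpha$. The product $q_*\hat q$ vanishes at the spikes and lies in $[0,1]$ on the tail. So the first term on the right is at most $\delta$ in absolute value, and the braces are at least $K^{-2}$. Hence
$$|\hat\alpha-\alpha|\le K^2\{\delta+2^d\|H(\hat\alpha)\hat q\|\}\le C^d(e+\delta).$$
Bound the operator norms in $e$ by Frobenius norms and apply Proposition 2. Polynomial factors in $d$ are absorbed into $C^d$. ∎

### 5.3 Proof of Theorem 3

We construct two priors on $\mathcal G(d,s)$, each with a constant value of $\alpha$. The two values will differ by at least $2r_*$, and the two laws of the sample will be within total variation $1/4$.

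This is sufficient. The two error probabilities of any estimator then sum to at least $3/4$. Under the first prior, a valid interval contains both values with probability at least $3/4+1/2-1=1/4$.

**The Gaussian family.** Put $p'=p-d$ and $\rho=\sqrt{s/p'}\le1$. Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. For $b\in[3/2,7/4]$, let $B_b$ be the $(d+1)\times d$ matrix with columns
$$\tfrac14e_{j-1}+b_je_j,\qquad b_1=\dots=b_{d-1}=\tfrac32,\quad b_d=b .$$
Its singular values lie in $[5/4,2]$. Take independent standard Gaussian variables $\zeta=(\zeta_0,\dots,\zeta_d)$, $g\in\mathbb R^{p'}$ and $\zeta'\in\mathbb R$. For an orthogonal $p\times p$ matrix $O$, set
$$x=O\begin{pmatrix}B_b^{\mathrm T}\zeta\\ \sqrt\rho\,g\end{pmatrix},\qquad y=\zeta_0,\qquad t=\zeta_0+\zeta' .$$

The spikes lie in $[1,4]$, the squared tail eigenvalues sum to $s$, and both regressions lie in the spiked eigenspace. Also $Ev^2\ge1$ and $\|t\|_{L^4}=12^{1/4}<2$. Thus this law belongs to $\mathcal G(d,s)$.

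Let $\omega=\mathrm{Var}(\zeta_0\mid x)$, so that $\alpha=\omega/(1+\omega)$. The number $\omega$ is the squared length of the projection of $e_0$ on the one-dimensional kernel of $B_b^{\mathrm T}$. Solving for that kernel gives
$$\frac1\omega=\sum_{j=0}^{d-1}36^{-j}+\frac{36^{-(d-1)}}{16b^2}\le\frac{36}{35},\qquad \frac{\partial\alpha}{\partial b}=\frac{\alpha^2\,36^{-(d-1)}}{8b^3}\ge\frac{36^{-d}}5 . \tag{7}$$

**Reduction to the Gram matrix.** Give $O$ the Haar distribution. Let $Z=(z_0,\dots,z_d)\in\mathbb R^{n\times(d+1)}$ and $G\in\mathbb R^{n\times p'}$ collect the $n$ copies of $\zeta$ and $g$. The design matrix $X$ satisfies
$$\Gamma:=XX^{\mathrm T}=ZTZ^{\mathrm T}+W,\qquad T=B_bB_b^{\mathrm T},\quad W=\rho GG^{\mathrm T}.$$

Two $n\times p$ matrices with the same Gram matrix differ by an orthogonal factor on the right. Hence the conditional law of $X$ given $D=(z_0,\Gamma)$ does not depend on $b$. The responses are obtained from $z_0$ and independent noise. It therefore suffices to compare the laws $Q_b$ of $D$.

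**Proposition 3 (Information about the end of the chain).** There is an absolute $C_0$ such that, if $n\ge2$, $d\le n$ and $C_0d^2n\le s\le p'$, then
$$2\,\mathrm{TV}(Q_b,Q_{b'})\le|b-b'|\,\big\{1+\sqrt n\,(C_0d^2n/s)^d\big\}.$$

If $s\ge C_0d^2n$, choose $b=3/2$ and
$$b'-b=\tfrac14\min\{1,\ n^{-1/2}(s/(C_0d^2n))^d\}.$$
The total variation is at most $1/4$. By (7), the values of $\alpha$ differ by at least $2r_*$ if $c$ is small enough.

If $s<C_0d^2n$, then $r_*\le1/(4\sqrt n)$ for small $c$. Keep any one of the above laws of $x$, and take $t,\epsilon$ to be independent standard Gaussians, independent of $x$. Let $y=\alpha t+\epsilon$ with $\alpha\in\{0,1/(2\sqrt n)\}$. The Kullback–Leibler divergence between the two samples is $1/8$, so Pinsker's inequality bounds the total variation by $1/4$. ∎

### 5.4 Proofs of Corollaries 2 and 3

Corollary 2 follows from Theorems 2 and 3 and the bound $|\hat\alpha-\alpha|\le2K^2$.

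The first claim of Corollary 3 is Theorem 1(i), which applies to every sequence of distributions in the class. For the second, put $A=s/(n\log^2n)\to\infty$ and $d'=\lceil\log n/\log A\rceil$. Eventually $d'\le\log n\le d$, so
$$\mathcal G(d',s)\subset\mathcal P(d,s),\qquad \{s/(d'^2n)\}^{d'}\ge A^{d'}\ge n .$$
Theorem 3 gives $\mathcal R_n(d,s)\ge\frac38c^{d'}=n^{-o(1)}$. ∎

## 6 Proofs of auxiliary results (Propositions 1–3)

### 6.1 Proof of Proposition 1

For small $c$ we have $\eta\lambda_1\le1$. Part (a) then follows from $e^{-\eta N/2}=1/n$.

Put $F=I-\eta\Sigma$ and define the martingale differences
$$\Delta_i=x_i(w_i-x_i^{\mathrm T}g_{i-1})-\Sigma(\beta-g_{i-1}).$$
Then
$$\bar g_i:=Eg_i=(I-F^i)\beta,\qquad g_i-\bar g_i=\eta\sum_{k\le i}F^{i-k}\Delta_k,$$
and $\|\bar g_i\|_\Sigma\le\|\beta\|_\Sigma\le C$.

Let $\sigma_i^2=E\|g_i-\bar g_i\|_\Sigma^2$. Cauchy–Schwarz and Assumption 2 give $\mathrm{Cov}(\Delta_i)\preceq C(1+\sigma_{i-1}^2)\Sigma$. Consequently
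$$\sigma_i^2\le C\Big(1+\max_{k<i}\sigma_k^2\Big)\sum_j\min(\eta\lambda_j,\ N\eta^2\lambda_j^2)\le C\pi_n\Big(1+\max_{k<i}\sigma_k^2\Big).$$
For small $c$, induction gives $\sigma_i^2\le C\pi_n\le1$ for all $i$. By convexity, $E\|\xi\|_\Sigma^2\le C\pi_n$.

Next, $\xi=\sum_iA_i\Delta_i$, where
$$A_i=\frac{2\eta}N\sum_{k=\max(i,N/2+1)}^NF^{k-i},\qquad 0\preceq A_i\Sigma\preceq\frac2NI .$$
Thus $\phi^{\mathrm T}\Sigma\xi=N^{-1}\sum_i\phi_i^{\mathrm T}\Delta_i$, with $\phi_i=NA_i\Sigma\phi$ and $\|\phi_i\|_\Sigma\le2\|\phi\|_\Sigma$. Orthogonality of the $\Delta_i$ proves (b).

Finally,
$$\Delta_i-[x_i(w_i-x_i^{\mathrm T}\bar g_{i-1})]_0=-(x_ix_i^{\mathrm T}-\Sigma)(g_{i-1}-\bar g_{i-1})$$
is a martingale difference with covariance at most $C\pi_n\Sigma$. This proves (c). ∎

### 6.2 Proof of Proposition 2

Let $h_1=\hat E_1(xw)$ and $h_k=\hat E_k(xx^{\mathrm T})h_{k-1}$. Then $\|Eh_k\|_\Sigma\le K\lambda_1^k$. Put $A=1+K^4$ and $L=\lambda_1^2+\mathrm{Tr}(\Sigma^2)/m$. We claim that
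$$\mathrm{Cov}(h_k)\preceq\frac{A^kL^{k-1}}m\Sigma,\qquad E\|h_k\|_\Sigma^2\le A^kL^k .$$

The first bound implies the second, because
$$E\|h_k\|_\Sigma^2\le K^2\lambda_1^{2k}+A^kL^{k-1}\mathrm{Tr}(\Sigma^2)/m .$$
The first bound holds for $k=1$ by Assumption 2. It passes from $k$ to $k+1$ by the law of total covariance:
$$\mathrm{Cov}(h_{k+1})\preceq\Sigma\,\mathrm{Cov}(h_k)\,\Sigma+\frac{K^4}m\big(E\|h_k\|_\Sigma^2\big)\Sigma .$$

Conditioning on $h_k$ once more gives
$$\mathrm{Var}(\hat\mu_k^w)\le\gamma^{\mathrm T}\Sigma\,\mathrm{Cov}(h_k)\,\Sigma\gamma+\frac{K^4}mE\|h_k\|_\Sigma^2\le\frac{(K^2+K^4)(AL)^k}m .$$
The last bound also holds for $k=0$. Finally, $m\ge n/(6d)$ and $\mathrm{Tr}(\Sigma^2)\le d\lambda_1^2+s$. Together with $d\le n/2$, these give $L\le6d(\lambda_1^2+s/n)$. ∎

### 6.3 Proof of Proposition 3

All constants in this subsection are absolute, and $C_0$ is taken large. In particular, $p'\ge C_0d^2n$.

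#### 6.3.1 The score

Put $\nu=p'-n-1$. The Wishart matrix $W$ has density $f_W\propto\det(W)^{\nu/2}e^{-\mathrm{Tr}(W)/(2\rho)}$ on the positive definite cone. Define
$$\kappa=\sqrt{\frac n{\nu\rho^2}}\le\sqrt{\frac{2n}s},\qquad R=\frac{\rho^{-1}I-\nu W^{-1}}\kappa,\qquad P=\rho\nu W^{-1}=I-\sqrt{n/\nu}\,R .$$
Direct differentiation gives
$$\mathrm d\log f_W=-\frac\kappa2\mathrm{Tr}(R\,\mathrm dW),\qquad \mathrm dR=\frac\kappa nP\,\mathrm dW\,P. \tag{8}$$

The joint density of $(Z,\Gamma)$ is the Gaussian density of $Z$ times $f_W(\Gamma-ZTZ^{\mathrm T})$. It is continuously differentiable in $b$, with score
$$S=\kappa\big(\tfrac14z_{d-1}^{\mathrm T}Rz_d+b\,z_d^{\mathrm T}Rz_d\big). \tag{9}$$
Since $EW^{-1}=I/(\rho\nu)$ and $W$ is independent of $Z$, we have $ES=0$. Integrating the derivative of the density over $z_1,\dots,z_d$ and over the parameter yields
$$2\,\mathrm{TV}(Q_b,Q_{b'})\le|b-b'|\ \sup\mathrm{sd}\{E(S\mid D)\}, \tag{10}$$
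where the supremum is over the parameter interval. Integrability follows from Lemma 1 below.

#### 6.3.2 Variances of polynomial expressions

Write $\mathrm{tr}=n^{-1}\mathrm{Tr}$. A *trace monomial* is a possibly empty product $\Phi=\prod_l\mathrm{tr}(R^{k_l})$ with $k_l\ge1$. Its degree is $\sum_lk_l$. A *word* is an expression
$$\Phi\cdot z_i^{\mathrm T}R^kz_j/n,\qquad k\ge0 .$$
Its degree is $k+\sum_lk_l$ and its *depth* is $i+j$. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

**Lemma 1.** Let $1\le m\le2d$. A trace monomial of degree at most $m$ has standard deviation at most $C^m/n$. A word of degree at most $m$ has standard deviation at most $C^m/\sqrt n$.

*Proof.* We use two facts about an $n\times p'$ standard Gaussian matrix $G$.

- With probability at least $1-2e^{-a^2/2}$, all its singular values lie within $\sqrt n+a$ of $\sqrt{p'}$ (Davidson and Szarek, 2001, Theorem II.13).
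- If $n\ge2$, $p'\ge n+4$ and $a\ge1$, its pseudoinverse has norm at least $a\,\mathrm e\sqrt{p'}/(p'-n+1)$ with probability at most $a^{-(p'-n+1)}$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4).

Hence $\|GG^{\mathrm T}-\nu I\|$ and $\|(GG^{\mathrm T})^{-1}\|$ have $L^{10n}$ norms at most $C\sqrt{np'}$ and $C/p'$. Since
$$R=\sqrt{\nu/n}\,(GG^{\mathrm T}-\nu I)(GG^{\mathrm T})^{-1},$$
we obtain $E(1+\|R\|)^k\le C^k$ for $k\le5n$.

For a polynomial function $f$ of $R$, equation (8) and $PW=\rho\nu I$ give
$$\|\nabla_Gf\|_F^2=4\rho\,\mathrm{Tr}\{(\nabla_Wf)W(\nabla_Wf)\}\le\frac4n\|P\|^3\|\nabla_Rf\|_F^2 .$$
A trace monomial satisfies $\|\nabla_R\Phi\|_F\le m(1+\|R\|)^{m-1}/\sqrt n$. It is smooth in $G$ outside the rank-deficient matrices, a set of codimension greater than two. The Gaussian Poincaré inequality therefore gives
$$\mathrm{Var}(\Phi)\le\frac{4m^2}{n^2}E(1+\|R\|)^{2m+1}.$$
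As $2m+1\le5n$, the first claim follows.

Given $W$, a word has mean $1_{\{i=j\}}\Phi\,\mathrm{tr}(R^k)$ and variance at most
$$2\Phi^2\|R^k\|_F^2/n^2\le2(1+\|R\|)^{2m}/n .$$
The law of total variance proves the second claim. ∎

#### 6.3.3 One step along the chain

**Lemma 2.** Let $1\le m<2d$, and let $Y$ be a word of degree at most $m$ and depth $\ell\ge1$. Then $E(Y\mid D)=E(\Pi+Y'\mid D)$, where

- $\Pi$ is zero or a trace monomial of degree at most $m$;
- $Y'$ is a combination of words of degree at most $m+1$ and depth at least $\ell-1$, with deterministic coefficients and weight at most $36m\kappa$.

*Proof.* By symmetry of $R$, write $Y=z_j^{\mathrm T}V$ with $j\ge1$ and $V=\Phi R^kz_i/n$. Hold $\Gamma$ and all other columns of $Z$ fixed, and put $h=ZTe_j$. Then
$$\mathrm dW=-(\mathrm dz_j\,h^{\mathrm T}+h\,\mathrm dz_j^{\mathrm T}).$$
By (8), the gradient in $z_j$ of the log joint density is $-z_j+\kappa Rh$. Integration by parts gives
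$$E(Y\mid D)=E(\kappa h^{\mathrm T}RV+\mathrm{div}_{z_j}V\mid D).$$

There is no boundary term. On $\{W\succ0\}$, the density times $V$ equals $\det(W)^{\nu/2-m}$ times a globally smooth function, and $\nu/2-m>1$. Its extension by zero is therefore continuously differentiable. It has compact support in $z_j$, because $W\succ0$ bounds $\frac14z_{j-1}+b_jz_j$.

Write $\langle A\rangle=z_i^{\mathrm T}Ah/n$, and let $\Phi_{-l}$ be $\Phi$ with its $l$th factor removed. Differentiating $z_i$, $R^k$ and $\Phi$ with the help of (8), we find
$$
\begin{aligned}
\kappa h^{\mathrm T}RV+\mathrm{div}_{z_j}V={}&1_{\{i=j\}}\Phi\,\mathrm{tr}(R^k)+\kappa\Phi\langle R^{k+1}\rangle-\kappa\Phi\sum_{a=0}^{k-1}\mathrm{tr}(R^aP)\langle R^{k-1-a}P\rangle\\
&-\frac{\kappa k}n\Phi\langle R^{k-1}P^2\rangle-\frac{2\kappa}{n^2}\sum_lk_l\Phi_{-l}\langle R^{k+k_l-1}P^2\rangle .
\end{aligned}
$$
The third and fourth terms are absent when $k=0$.

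The first term is $\Pi$. In the others, expand each $P=I-\sqrt{n/\nu}\,R$, which has weight at most $2$. The resulting degrees are at most $m+1$, and the total weight is at most $\kappa(1+8m)\le9m\kappa$.

Finally, expand $h=\sum_{j'}T_{j'j}z_{j'}$. The matrix $T$ is tridiagonal, so $j'\ge j-1$. Its column sums are at most $(1/4+7/4)^2=4$. This gives the stated depth and weight. ∎

#### 6.3.4 Final bound

By (9), $S/(n\kappa)$ is a combination of words of degree one and depth at least $2d-1$, with weight at most $2$. Apply Lemma 2 to every word, for $2d-1$ rounds. All depths are positive at the start of each round, and each round multiplies the weight by at most $72d\kappa$. Thus
$$E(S\mid D)=n\kappa\,E\Big(\sum_{l=0}^{2d-2}\Pi_l+Y_*\ \Big|\ D\Big).$$
Here $\Pi_l$ combines trace monomials of degree at most $l+1$, with weight at most $2(72d\kappa)^l$. The remainder $Y_*$ combines words of degree at most $2d$, with weight at most $2(72d\kappa)^{2d-1}$.

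Conditional expectation does not increase variance. Lemma 1 therefore gives, for an absolute $C_1$,
$$\mathrm{sd}\{E(S\mid D)\}\le\sum_{l\ge1}(C_1d\kappa)^l+\sqrt n\,(C_1d\kappa)^{2d}.$$
If $C_0\ge8C_1^2$, then $C_1d\kappa\le1/2$, and the right side is at most $1+\sqrt n\,(C_0d^2n/s)^d$. Together with (10), this proves Proposition 3. ∎
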